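# THE MATRIX-VECTOR COMPLEXITY OF KKT POINTS OF THE EXTENDED TRUST-REGION SUBPROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Hessian-vector products are needed to find an approximate KKT point of a possibly nonconvex extended trust-region (ETR) subproblem with $n$ variables and $m$ linear constraints. For relative residual $\varepsilon$, the answer is $\min\{n,\ m^{3/4}\varepsilon^{-1/2},\ \varepsilon^{-2}\}$, up to logarithmic and $m^{o(1)}$ factors. The middle term is attained by a randomized method that builds one short block Krylov subspace and recycles it in proximal steps. Only products are counted, arithmetic is exact, and the projected subproblems are solved globally. The lower bound applies to every adaptive randomized algorithm, even one with full knowledge of the constraints and unlimited computation. It holds once $n$, $m$, and $1/\varepsilon$ exceed an absolute constant.

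**Key words.** extended trust-region subproblem, block Lanczos method, KKT point, matrix-vector complexity, lower bound, Wishart matrix

**AMS subject classifications.** 90C20, 90C26, 90C60, 65F10

## 1. Introduction

The subject of this paper is the extended trust-region (ETR) subproblem

$$\min\ f(p):=\tfrac12p^TMp+q^Tp\quad\text{s.t.}\quad Ap=\beta,\quad Bp\le\gamma,\quad \|p\|\le\Delta. \tag{1}$$

Here $M\in\mathbb R^{n\times n}$ is symmetric and possibly indefinite, $\|M\|\le L$, and there are at most $m$ linear constraints. The feasible set $\Omega$ is assumed nonempty. With $N_\Omega$ denoting its normal cone, we call $p\in\Omega$ an *$\varepsilon$-KKT point* if

$$\varrho(p):=\operatorname{dist}\big(-\nabla f(p),N_\Omega(p)\big)\le\varepsilon L\Delta. \tag{2}$$

In large-scale applications the constraints are known explicitly, while $M$ is available only through products $Mv$. We ask how many products are needed to achieve (2).

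Without linear constraints, the standard approach is the Lanczos method of Gould et al. [9]. The optimal value can then be approximated to accuracy $\varepsilon$ with about $\varepsilon^{-1/2}$ products [4, 11]. With linear constraints, (1) is NP-hard in general but polynomially solvable for fixed $m$ [2].

Song and Yang [18] proposed to project (1) onto the block Krylov subspace generated by $[q,A^T,B^T]$, and to stop when the KKT residual is small. Their convergence rates depend on the spectrum of the Hessian of the Lagrangian. Each degree costs $m+1$ products, so running the recurrence to degree $\varepsilon^{-1/2}$ costs about $m\varepsilon^{-1/2}$. The projected gradient method has no dependence on $m$, but its guarantee is $O(\varepsilon^{-2})$. This leaves open what linear inequalities really cost.

Lower bounds of order $\varepsilon^{-2}$ are known for general smooth nonconvex functions [5], and for constrained problems with higher-order smoothness [22]. Faster rates for bound constraints are available under scaled or relaxed optimality measures [21]. For quadratic problems, lower bounds against randomized algorithms are known for eigenvalue problems and linear systems [3, 7, 17]. We are not aware of a published result that determines the joint dependence on $m$ and $\varepsilon$ for (2).

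**THEOREM 1.1.** *Let $n,m\ge1$ and $0<\varepsilon\le1$, and put*

$$N:=\min\{n,\ m^{3/4}\varepsilon^{-1/2},\ \varepsilon^{-2}\},\qquad \bar m:=\min\{n,\ m,\ \varepsilon^{-2}\}.$$

*In the model of section 2.1, the following hold with absolute constants $C$ and $m_0$.*

(i) *There is an algorithm that finds an $\varepsilon$-KKT point of every instance of (1), with probability at least $0.99$, using at most $CN\log(2n/\varepsilon)$ products.*

(ii) *If $\bar m\ge m_0$, every algorithm that does so with probability at least $1/2$ on every instance needs at least $N\exp(-C\sqrt{\log\bar m})$ products.*

The exponent $3/4$ comes from a balance. Take $L=\Delta=1$ and ignore logarithms. A block Krylov subspace built with $m/\sqrt\mu$ products gives the optimal value to accuracy $\mu$. After that, a proximal step costs only $1/\sqrt\mu$ products, and it either terminates or lowers $f$ by about $\varepsilon^2/\mu$. Hence $\mu^2/\varepsilon^2$ steps suffice, and the two costs agree when $\mu=\varepsilon\sqrt m$.

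Most of the paper is devoted to showing that this balance is optimal. The usual chain constructions [5] hide coordinates by a rotation, which known constraints would reveal. We instead encode the coordinates of a chain by secret sparse vectors. A hierarchical chain allows $m^{1-o(1)}$ such vectors to share $m$ constraints. Wishart matrices then force the algorithm to spend many products on each link.

Several ingredients have earlier sources. The algorithm combines the subspace of [18] with proximal steps and Krylov recycling [15], and it uses a random vector for the hard case as in [4]. The reuse of space in the chain is in the spirit of pebbling [1], which has also been used for continuous local search [12]. The sparse vectors resemble the message vectors of superposition codes [13]. Lower bounds by planting a signal in noise appear in [17], and the conditional law of a queried Wishart matrix is due to Braverman et al. [3].

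Section 2 fixes the model and collects known facts. Section 3 presents the algorithm. The chain is constructed in section 4, and the Wishart matrices are studied in section 5. Section 6 combines them to prove the lower bound, and section 7 concludes.

## 2. Notation and preliminary results

We write $\|\cdot\|$ for the Euclidean and spectral norms and $P_V$ for the orthogonal projector onto a subspace $V$. For a vector or subspace $E$, let $\mathcal K_k(M,E):=\operatorname{span}\{E,ME,\dots,M^{k-1}E\}$. The optimal value of (1) is $f^*$. All constants in $O(\cdot)$ are absolute.

### 2.1. The model

An algorithm is given $q,A,\beta,B,\gamma,\Delta,L$, and $\varepsilon$. It chooses vectors $v$ adaptively, receives $Mv$, and finally outputs a point. Its choices are arbitrary measurable functions of its data and a random seed. Arithmetic is exact, and the cost is the worst-case number of products. Condition (2) is invariant under rescaling of $p$ and $f$.

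The following invariance property also underlies the analysis in [18].

**LEMMA 2.1.** *Let the subspace $V$ contain the rows of $A$ and $B$. Then $P_V\Omega\subset\Omega$. If $p$ minimizes a differentiable function $\phi$ over $\Omega\cap V$, then $-P_V\nabla\phi(p)\in N_\Omega(p)$.*

*Proof.* The map $P_V$ preserves $Ay$ and $By$ and does not increase $\|y\|$. For $y\in\Omega$ we therefore have $(P_V\nabla\phi(p))^T(y-p)=\nabla\phi(p)^T(P_Vy-p)\ge0$. ∎

### 2.2. Known facts

We use the inequalities of Hoeffding, McDiarmid, and Ville. We also use that the unit sphere of $\mathbb R^d$ has a $\delta$-net of size at most $(1+2/\delta)^d$, together with the following results.

* **(F1)** A global minimizer of a quadratic with Hessian $H$ over a ball of positive radius has a KKT multiplier $\sigma\ge0$ with $H+\sigma I\succeq0$ [6, Chapter 7].
* **(F2)** Let $H\succ0$ have condition number at most $c$, and let $w$ be the Galerkin solution of $Hw=g$ on a subspace containing $\mathcal K_k(H,g)$. Then $\|Hw-g\|\le2\sqrt c\,e^{-2k/\sqrt c}\|g\|$. This follows from [16, Theorem 6.29].
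* **(F3)** If $\|H\|\le1$, then $O(\mu^{-1/2}\log(2n/\delta))$ Lanczos steps from a random start give, with probability at least $1-\delta$, a unit vector $v$ with $v^THv\le\lambda_{\min}(H)+\mu/2$ [14].
* **(F4)** The singular values of an $i\times j$ standard Gaussian matrix, $i\ge j$, lie within $\sqrt j+t$ of $\sqrt i$ with probability at least $1-2e^{-t^2/2}$ [20, Corollary 5.35].
* **(F5)** If $G$ is $(j+k)\times j$ standard Gaussian with $j,k\ge2$, then $\mathbb E\|G^\dagger\|_F^2=j/(k-1)$ and $\mathbb E\|G^\dagger\|\le e\sqrt{j+k}/k$. If $G'$ is standard Gaussian with $d$ columns and $F$ is fixed, then $\mathbb E\|FG'\|\le\|F\|_F+\sqrt d\|F\|$ [10, Propositions 10.1 and 10.2].
* **(F6)** If $c_s\in\mathbb R^d$ are independent, $\|c_s\|\le1$, and $\sum_s\mathbb E c_sc_s^T\preceq I$, then $\Pr(\|\sum_sc_sc_s^T\|\ge t)\le d(e/t)^t$ for $t\ge e$ [19].

## 3. A recycled block Lanczos method

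In this section $L=\Delta=1$ and $1\le m\le\varepsilon^{-2}$. Let $E$ be the span of $q$ and the rows of $A$ and $B$. We assume $E\ne\mathbb R^n$, since otherwise $m+1$ products reveal $M$. Set

$$\mu:=\varepsilon\sqrt m\in[\varepsilon,1],\qquad k:=\Big\lceil \frac{2}{\sqrt\mu}\log\frac{20}{\varepsilon\sqrt\mu}\Big\rceil .$$

**Algorithm 1** (recycled block Lanczos method).

1. Apply (F3) to the compression of $M$ to $E^\perp$, obtaining a unit vector $v\in E^\perp$.
2. Put $E':=E+\operatorname{span}\{v\}$ and $P:=I-P_{E'}$. Build $\mathcal K_{k+1}(M,E')$. Set $p_0:=0$ and $t:=0$.
3. Put $V_t:=\mathcal K_{k+1}(M,E')+\mathcal K_k(M,Pp_t)$.
4. Let $p_{t+1}$ be a global minimizer over $\Omega\cap V_t$ of $f_t(p):=f(p)+\frac\mu2\|P(p-p_t)\|^2$.
5. If $\mu\|P(p_{t+1}-p_t)\|\le\varepsilon/2$, return $p_{t+1}$. Otherwise increase $t$ and go to step 3.

The proximal term omits the direction $v$. This prevents the multiplier of the ball from cancelling the regularization in the hard case. In what follows we assume that step 1 succeeds.

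A *slice* is a set $\{p:P_Ep=u,\ \|p\|\le1\}$ with $u\in\Omega\cap E$. The slices partition $\Omega$.

**LEMMA 3.1.** *Let $p$ minimize $f_t$ over the intersection of a slice with $V_t$, and let $r:=(I-P_{V_t})\nabla f_t(p)$. Then $\|r\|\le\varepsilon/2$. If $\|P_Ep\|<1$, there is also $\sigma\ge0$ such that*

$$\sigma(1-\|p\|)=0,\qquad P_{E^\perp}(\nabla f_t(p)+\sigma p)=r,\qquad M+\sigma I\succeq-\tfrac\mu2I\ \text{ on }E^\perp. \tag{3}$$

*Proof.* If $\|P_Ep\|=1$, then $p\in E$. Hence $\nabla f_t(p)\in V_t$ and $r=0$.

Otherwise, $P_{E^\perp}p$ solves a trust-region problem of positive radius in $V_t\cap E^\perp$. The multiplier from (F1) satisfies the first two relations in (3). Since $v\in V_t\cap E^\perp$ and $Pv=0$, (F1) also gives $v^TMv+\sigma\ge0$. The third relation follows from the choice of $v$.

Let $H$ be the compression of $M+(\sigma+\mu)I$ to $E'^\perp$. Then $H\succeq\frac\mu2I$, and its spectrum has length at most $2$. So its condition number is at most $5/\mu$. Put

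$$w:=Pp,\qquad g:=\mu Pp_t-PM(p-w).$$

Then $\|g\|\le2$ and $Hw-g=r\perp V_t$. Since $I-P$ maps into $E'$, induction on $j$ gives

$$H^jg\in\mathcal K_{j+2}(M,E')+\mathcal K_{j+1}(M,Pp_t).$$

Thus $w$ is a Galerkin solution on a subspace containing $\mathcal K_k(H,g)$. By (F2), $\|r\|\le4\sqrt{5/\mu}\,e^{-2k\sqrt{\mu/5}}\le\varepsilon/2$. ∎

**THEOREM 3.2.** *Let $L=\Delta=1$ and $1\le m\le\varepsilon^{-2}$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-KKT point $p$ with $f(p)\le f^*+5\varepsilon\sqrt m$ after*

$$O\big(m^{3/4}\varepsilon^{-1/2}\log(2/\varepsilon)+m^{-1/4}\varepsilon^{-1/2}\log(2n/\delta)\big)$$

*products.*

*Proof.* Lemmas 2.1 and 3.1 give $\varrho(p_{t+1})\le\varepsilon/2+\mu\|P(p_{t+1}-p_t)\|$. So the returned point satisfies (2).

Let $p^*$ solve (1), and let $\hat p$ minimize $f_0$ over the intersection of $V_0$ with the slice of $p^*$. If $\|P_Ep^*\|=1$, then $\hat p=p^*$. Otherwise $s:=p^*-\hat p$ lies in $E^\perp$ and $\|s\|\le2$. By (3),

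$$
\begin{aligned}
f^*&\ge f(p^*)+\tfrac\sigma2(\|p^*\|^2-1)\\
&=f(\hat p)+(r-\mu P\hat p)^Ts+\tfrac12s^T(M+\sigma I)s\ \ge\ f(\hat p)-\varepsilon-3\mu .
\end{aligned}
$$

In both cases $f(p_1)\le f_0(\hat p)\le f^*+5\mu$.

For $t\ge1$ we have $p_t\in\Omega\cap V_t$, and so

$$f(p_{t+1})+\tfrac\mu2\|P(p_{t+1}-p_t)\|^2\le f(p_t).$$

Each such step that does not terminate lowers $f$ by more than $\varepsilon^2/(8\mu)=\mu/(8m)$. There are therefore at most $40m+2$ steps, each costing at most $k$ products. Step 2 costs at most $(m+2)(k+1)$ products, and step 1 is covered by (F3). ∎

*Proof of Theorem 1.1(i).* The middle term of $N$ is handled by Theorem 3.2, and $n$ products reveal $M$. For the last term, use projected gradient steps of unit length, starting from the projection $p_0$ of $-q$ onto $\Omega$. Since $p_0$ minimizes $q^Tp+\frac12\|p\|^2$ over $\Omega$, we have $f(p_0)\le f^*+1$. Each step lowers $f$ by at least $\frac12\|p_{t+1}-p_t\|^2$, and $\varrho(p_{t+1})\le2\|p_{t+1}-p_t\|$. Hence $O(\varepsilon^{-2})$ steps suffice. ∎

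*Remark 3.1.* Theorem 3.2 uses $m$ only as a bound on the rank of $[A^T,B^T]$.

## 4. A hierarchical chain

We now turn to the lower bound. This section constructs a long chain in which every feasible point has small total mass on each level.

Let $h\ge14$, $b:=2^h$, and $\omega_l:=(160b)^l$. Consider the complete ordered $b$-ary tree whose root has level $h$ and whose leaves have level $0$. A depth-first traversal enters and leaves each nonroot node $v$ once. We call these two events the *keys* $\mathrm{in}(v)$ and $\mathrm{out}(v)$, and number all keys $1,\dots,T$ in order of occurrence. Then $2b^h\le T\le4b^h$. We also set $\mathrm{in}(\text{root}):=0$.

The level $l(s)$ of a key is the level of its node. Consecutive keys differ in level by at most one. The *link* $(s,s+1)$ has level $\bar l(s):=\min\{l(s),l(s+1)\}$.

There is a variable $y_s$ for each key $s\ge1$, and there are variables $a_v,u_v$ for each nonroot node. Each variable has the level of its node. We fix $y_0=u_{\rm root}=1$. For each node $v$ with children $v_1,\dots,v_b$, we impose

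$$a_{v_i}+\tfrac12\sum_{j<i}u_{v_j}\le u_v,\qquad 0\le u_{v_i}\le\min\{1,2a_{v_i}\}\qquad(1\le i\le b). \tag{4}$$

Define the *caps* $\alpha_{\mathrm{in}(v_i)}:=a_{v_i}$ and $\alpha_{\mathrm{out}(v_i)}:=u_v$. They lie in $[0,1]$. A state $\xi=(y,a,u)$ is *feasible* if (4) holds and $0\le y\le\alpha$.

Taking $i=b$ in (4) gives $\sum_ju_{v_j}\le2u_v$. Consequently,

$$\text{the caps of the keys $k$ levels below $v$ in its subtree sum to at most } b\,2^ku_v. \tag{5}$$

In particular, the caps on each level sum to at most $b^2$. The function to be maximized is

$$\Psi(y,a):=\sum_{s=0}^{T-1}\omega_{\bar l(s)}\,y_sy_{s+1}-\frac1{10}\sum_{v\ne\rm root}\omega_{l(v)}\,a_v .$$

At feasible states, $g_s:=\partial\Psi/\partial y_s$ lies in $[0,2\omega_{l(s)}]$.

**DEFINITION 4.1.** *Let $\eta:=b^{-3}$. A feasible state $\xi$ is stable if $\nabla\Psi(\xi)^T(\xi'-\xi)\le\eta\,\omega_l$ for every $l<h$ and every feasible $\xi'$ that agrees with $\xi$ on all levels above $l$.*

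We refer to $\nabla\Psi(\xi)^T(\xi'-\xi)$ as the *gain*.

**LEMMA 4.2.** *Every stable state has $y_T\ge1/2$.*

*Proof.* We prove the following by induction on the level of an internal node $v$:

$$u_v\ge\tfrac34\ \text{ and }\ y_{\mathrm{in}(v)}\ge\tfrac12\quad\Longrightarrow\quad y_{\mathrm{out}(v_b)}\ge\tfrac12 .$$

The lemma is the case of the root. Let $l$ be the level of the children of $v$.

If $y_{\mathrm{out}(v_j)}<1/2$, this variable can be raised by $1/4$, so stability gives $g_{\mathrm{out}(v_j)}\le4\eta\omega_l$. It follows that

$$y_{\mathrm{out}(v_j)-1}\le640b\eta<\tfrac12,\qquad\text{and}\qquad y_{\mathrm{in}(v_{j+1})}\le4\eta\ \text{ if }j<b. \tag{6}$$

Suppose that $y_{\mathrm{out}(v_b)}<1/2$. Let $i$ be the least index such that $y_{\mathrm{out}(v_j)}<1/2$ for all $j\ge i$. The key preceding $\mathrm{in}(v_i)$ has value at least $1/2$, so $g_{\mathrm{in}(v_i)}\ge\omega_l/2$. Define $\xi'$ by the following changes.

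* For $j\ne i$, set $u_{v_j}$ and all variables of proper descendants of $v_j$ to zero.
* For $j>i$, also set $a_{v_j}=y_{\mathrm{in}(v_j)}=0$.
* Set $a_{v_i}=y_{\mathrm{in}(v_i)}=u_v$ and $u_{v_i}=1$.

This state is feasible because $u_v\ge1/2$. By (5), removing the descendants of $v_j$ loses at most

$$\sum_{k=1}^{l}2\omega_{l-k}\,b\,2^ku_{v_j}\le\omega_lu_{v_j}/20 .$$

For $j>i$, this loss is covered by the saving $\omega_la_{v_j}/10$. By (6), removing $y_{\mathrm{in}(v_j)}$ loses at most $8\eta\omega_l$ more. For $j<i$, the losses total at most $\omega_l(u_v-a_{v_i})/10$ by (4). Raising $a_{v_i}$ also costs $\omega_l(u_v-a_{v_i})/10$. Since $y_{\mathrm{in}(v_i)}\le a_{v_i}$, the gain is at least

$$0.3\,\omega_l\,(u_v-y_{\mathrm{in}(v_i)})-8b\eta\,\omega_l. \tag{7}$$

Stability now gives $y_{\mathrm{in}(v_i)}\ge u_v-30b\eta\ge1/2$. If $l=0$, this contradicts (6) for $j=i$.

If $l\ge1$, let $v'$ be the first child of $v_i$. Modify $\xi'$ further by setting $a_{v'}=y_{\mathrm{in}(v')}=1$. The state remains feasible, and the gain increases by at least $0.4\,\omega_{l-1}(1-y_{\mathrm{in}(v')})$. Stability and (7) give

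$$1-y_{\mathrm{in}(v')}\le3600\,b^2\eta\le\tfrac14 .$$

Hence $u_{v_i}\ge a_{v'}\ge y_{\mathrm{in}(v')}\ge3/4$ in the original state. The induction hypothesis applies to $v_i$ and gives $y_{\mathrm{out}(v_i)-1}\ge1/2$. This again contradicts (6). ∎

## 5. Wishart blocks

This section shows that a small matrix added to a corner of a large Wishart matrix can be learned only slowly.

Let $d\ge1$ and $\kappa\ge2$ be integers, and put $\nu:=100d$ and $n_0:=\kappa\nu$. A *Wishart block* is $W=G^TG$, where $G$ is $(n_0+\nu+1)\times n_0$ standard Gaussian. Its density on positive definite matrices is proportional to $\det(W)^{\nu/2}e^{-\operatorname{tr}W/2}$. We call the first $d$ coordinates *visible*, and partition $W$ and $G=[G_1,G_2]$ accordingly. The Schur complement

$$S:=W_{11}-W_{12}W_{22}^{-1}W_{21}$$

is distributed as $Y^TY$, where $Y$ is $\nu'\times d$ standard Gaussian and $\nu':=\nu+d+1$.

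Take independent blocks $W^0,\dots,W^{h-1}$ and fixed symmetric $d\times d$ matrices $Z=(Z^0,\dots,Z^{h-1})$. Put $X^l:=W^l+(Z^l\oplus0)$. Consider a deterministic procedure that is first told the visible columns of every $X^l$. In each of at most $n_0/2$ steps, it chooses one unit vector per block and receives the products. Without loss of generality, each vector is orthogonal to the visible coordinates and to the earlier vectors of its block. The *transcript* at time $t$ consists of all answers so far.

We drop the index $l$ when discussing one block. Let the columns of $U$ be the visible coordinate vectors followed by the first $t$ queries. Let $J$ consist of the first $d$ columns of $I_{d+t}$. Define

$$W_U:=U^TWU,\qquad F:=(I-UU^T)WU,$$

$$R_t:=J^TW_U^{-1}J,\qquad H_t:=(FW_U^{-1}J)^T(FW_U^{-1}J).$$

The transcript determines $F$ and $W_U+JZJ^T$. It therefore also determines the Schur complement $R_t^{-1}+Z$.

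**LEMMA 5.1.** *With respect to a measure that does not depend on $Z$, the transcript at time $t$ has density*

$$\pi_Z=\prod_l\det(W_U)^{\nu/2}\exp\big(-\tfrac12\operatorname{tr}W_U-\tfrac12\operatorname{tr}(FW_U^{-1}F^T)\big)\,\mathbf 1_{W_U\succ0}. \tag{8}$$

*Given the transcript, the Schur complement of $W_U$ in $W$ is Wishart with $n_0+\nu+1-d-t$ degrees of freedom.*

*Proof.* Before each step, choose an orthonormal basis of the unqueried subspace that starts with the next query and depends only on the past. Record the first column of the compression of $X$ in that basis. For a fixed past, this change of basis preserves Lebesgue measure on the unrecorded symmetric block. By Fubini's theorem, the density of the records is the density of $(X^l)_l$ integrated over the blocks that remain unrecorded.

If $\Sigma$ is the Schur complement of $W_U$ in $W$, then

$$\det W=\det W_U\det\Sigma,\qquad \operatorname{tr}W=\operatorname{tr}W_U+\operatorname{tr}(FW_U^{-1}F^T)+\operatorname{tr}\Sigma .$$

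The unrecorded block is a translate of $\Sigma$. Integrating over $\Sigma\succ0$ proves both assertions. ∎

Replacing $Z$ by $Z+\Gamma$ at a fixed transcript replaces $W_U$ by $W_U-J\Gamma J^T$. Suppose that $R_t^{1/2}\Gamma R_t^{1/2}\prec I$. By the Woodbury formula, the logarithm of the corresponding factor in (8) changes by

$$\Lambda_t(\Gamma)=\tfrac\nu2\log\det(I-R_t\Gamma)+\tfrac12\operatorname{tr}\Gamma-\tfrac12\operatorname{tr}\big(H_t\Gamma(I-R_t\Gamma)^{-1}\big). \tag{9}$$

**LEMMA 5.2.** *There is an absolute $c>0$ such that, with probability $1-O(he^{-cd})$, the following hold for all blocks and all times:*

$$\|R_t\|\le2/\nu,\qquad\|H_t\|\le12, \tag{10}$$

$$\|R_0\|\le4/n_0,\qquad R_{t+1}\succeq R_t,\qquad\operatorname{tr}(R_{t+1}-R_t)\le48/n_0. \tag{11}$$

*Proof.* By (F4), we may assume that $S\succeq\frac\nu2I$ and $W_{11}\succeq\frac{n_0}4I$. The variational description of Schur complements gives $R_t^{-1}\succeq S$, and $R_0=W_{11}^{-1}$. This proves both bounds on the norm of $R$.

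Fix a unit vector $x$ and take $\Gamma=-\frac\nu2xx^T$ in one block. The likelihood ratio $e^{\Lambda_t(\Gamma)}$ is a nonnegative supermartingale with mean at most one. If $\|R_t\|\le2/\nu$, then (9) gives

$$\Lambda_t(\Gamma)\ge-\tfrac\nu4+\tfrac\nu8\,x^TH_tx .$$

By Ville's inequality, the probability that $\|R_t\|\le 2/\nu$ and $x^TH_tx\ge6$ for some $t$ is at most $e^{-\nu/2}$. A union bound over a $\frac14$-net of size $9^d$ gives $\|H_t\|\le12$.

If $v$ is the next query, block inversion gives

$$R_{t+1}=R_t+gg^T/\chi,\qquad g:=(FW_U^{-1}J)^Tv,\qquad\chi:=v^T\Sigma v .$$

Here $\|g\|^2\le\|H_t\|$. By Lemma 5.1, $\chi$ is chi-squared with at least $n_0/2$ degrees of freedom. So $\chi\ge n_0/4$ at all steps, except with probability exponentially small in $n_0$. ∎

**LEMMA 5.3.** *Suppose that (10) holds in all blocks at a given transcript, and let $\Gamma=(\Gamma^l)$ be symmetric with $\|\Gamma^l\|\le\nu/4$. Then, at that transcript,*

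$$\pi_Z\le\exp\Big(9\sum_l\operatorname{tr}(\Gamma^lR^l_t\Gamma^l)\Big)\sqrt{\pi_{Z-\Gamma}\,\pi_{Z+\Gamma}} .$$

*Proof.* In one block put $\tilde\Gamma:=R_t^{1/2}\Gamma R_t^{1/2}$. Then $\|\tilde\Gamma\|\le1/2$ and $\operatorname{tr}\tilde\Gamma^2\le\frac2\nu\operatorname{tr}(\Gamma R_t\Gamma)$. By (9),

$$
\begin{aligned}
-\Lambda_t(\Gamma)-\Lambda_t(-\Gamma)&=-\tfrac\nu2\log\det(I-\tilde\Gamma^2)+\operatorname{tr}\big(H_t\Gamma R_t^{1/2}(I-\tilde\Gamma^2)^{-1}R_t^{1/2}\Gamma\big)\\
&\le\tfrac43(1+\|H_t\|)\operatorname{tr}(\Gamma R_t\Gamma)\le18\operatorname{tr}(\Gamma R_t\Gamma).
\end{aligned}
$$

Summing over the blocks completes the proof. ∎

## 6. The lower bound

We keep $h,b,T$ from section 4 and set

$$\theta:=b^{-20},\qquad K:=\theta^{-8},\qquad D:=T\theta^{-4},\qquad d:=2DK^2,\qquad\lambda:=\sqrt{\nu D/\theta},$$

where $\nu=100d$. Let $\kappa\ge\theta^{-21}$ be an integer. Throughout, $h$ is larger than an absolute constant. *With high probability* means with probability tending to one as $h\to\infty$, uniformly in $\kappa$ and in the algorithm.

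### 6.1. Encoding the keys

Each level $l=0,\dots,h$ has a vector of variables $x_l\in\mathbb R^{D\times K\times K}$. We view it as $D$ *groups*, each a $K\times K$ array. For each key $s\ge1$ and each group of its level, draw a *row* and a *column* uniformly and independently. The rows will be public and the columns secret.

Let $c_s$ have the entry $D^{-1/2}$ at these $D$ positions and zeros elsewhere. Let $\bar c_s$ be its expectation given the rows, and put $\hat c_s:=c_s-\bar c_s$. Then $\|\hat c_s\|\le1$ and $\|\bar c_s\|=K^{-1/2}$. Let $C_l$ and $\hat C_l$ be the matrices with columns $c_s$ and $\hat c_s$ for the keys of level $l$.

The linear constraints of our instance are (4) and

$$0\le x_l\le K\sum_{s\ge1:\,l(s)=l}\alpha_s\bar c_s,\qquad\text{each group of $x_l$ has sum at most }b^2/\sqrt D. \tag{12}$$

They do not involve the columns, and they force $x_h=0$. A feasible $x_l$ is $b^2$ times a convex combination of $D$-sparse vectors of norm at most one. If $0\le y\le\alpha$, and $y^l$ denotes the part of $y$ on level $l$, then $x_l=C_ly^l$ satisfies (12) by (5).

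**LEMMA 6.1.** *With high probability, the following hold for all $l<h$.*

(i) *$\|\hat C_l\|^2\le b$.*

(ii) *$\|\hat C_l^TC_ly^l-y^l\|\le b^2\theta$ for every feasible state.*

(iii) *Suppose that (4) and (12) hold. Let $z_s:=\hat c_s^Tx_{l(s)}$, and let $y_s$ be the point of $[0,\alpha_s]$ nearest to $z_s$. Then $\|z^l-y^l\|\le3b^3\theta$.*

*Proof.* Given the rows, $\mathbb E\hat c_s\hat c_s^T\preceq I/(DK)$. So (F6) gives (i).

By Hoeffding's inequality, with high probability all distinct keys $s,s'$ on the same level satisfy

$$|\hat c_s^Tc_{s'}|\le\frac{\theta}{2\sqrt T},\qquad Kc_s^T\bar c_{s'}\le\frac2K. \tag{13}$$

The second quantity is the fraction of groups in which the two keys share a row. The failure probabilities per pair are at most $2e^{-1/(8\theta^2)}$ and $e^{-2D/K^2}$. Since $\hat c_s^Tc_s=1-1/K$, each column of $\hat C_l^TC_l-I$ has norm at most $\theta$. As $\|y^l\|_1\le b^2$, (ii) follows.

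For (iii), consider the seminorm

$$\psi(\zeta):=D^{-1/2}\sum_{g=1}^D\max_{i,j}|(\hat C_l\zeta)(g,i,j)|\ \le\ \|\hat C_l\zeta\| .$$

Fix the rows and a unit vector $\zeta$. Each entry of $\sqrt D\,\hat C_l\zeta$ is a weighted sum of independent centered indicators, whose success probabilities are at most $1/K$. The fourth moments of the entries in one group therefore sum to at most $\|\zeta\|_4^4+3/K$. Hence $\mathbb E\psi(\zeta)\le\|\zeta\|_4+\theta$.

Changing one column of key $s$ changes $\psi(\zeta)$ by at most $|\zeta_s|/D$. By McDiarmid's inequality, $\psi(\zeta)\le\|\zeta\|_4+2\theta$ except with probability $e^{-2\theta^2D}$. We take a union bound over a $\theta$-net of size at most $(3/\theta)^T$ and use (i). This gives, for all $\zeta$,

$$\psi(\zeta)\le\|\zeta\|_4+b\theta\|\zeta\|\le\|\zeta\|_\infty/\theta+2b\theta\|\zeta\|. \tag{14}$$

Now let $\zeta:=z^l-y^l$. By (12) and (13),

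$$0\le c_s^Tx_l\le\alpha_s+2b^2/K,\qquad0\le\bar c_s^Tx_l\le b^2/K,$$

so $\|\zeta\|_\infty\le2b^2/K$. Also $\zeta_sy_s\ge0$ for every $s$. Using (12) and (14), we get

$$\|\zeta\|^2\le\zeta^Tz^l=(\hat C_l\zeta)^Tx_l\le b^2\psi(\zeta)\le2b^4\theta^7+2b^3\theta\|\zeta\|,$$

which implies (iii). ∎

### 6.2. The random instance

The vector $p$ consists of $a$, $u$, the scaled vectors $\sqrt{\omega_l}\,x_l$, and vectors $w_0,\dots,w_{h-1}\in\mathbb R^{n_0-d}$. The $w_l$ appear in no linear constraint. For each $l<h$, take an independent Wishart block $W^l$ acting on $(v_l,w_l)$, where

$$v_l:=(\sqrt{\omega_l}\,x_l,\ \sqrt{\omega_{l+1}}\,x_{l+1})\in\mathbb R^d$$

is its visible part. Vectors and matrices belonging to particular levels are padded with zeros when necessary. Define

$$Z^l:=-\lambda\sum_{1\le s<T:\ \bar l(s)=l}\frac{\omega_l}{\sqrt{\omega_{l(s)}\omega_{l(s+1)}}}\big(\hat c_s\hat c_{s+1}^T+\hat c_{s+1}\hat c_s^T\big)$$

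and $X^l:=W^l+(Z^l\oplus0)$. The objective is

$$f(p):=\frac12\sum_{l<h}\Big[(v_l,w_l)^TX^l(v_l,w_l)-\nu'\|v_l\|^2\Big]-\lambda\omega_{h-1}\hat c_1^Tx_{h-1}+\frac\lambda{10}\sum_{v\neq\rm root}\omega_{l(v)}a_v .$$

The linear term reveals the columns of key $1$ only. Minimizing over the $w_l$, without the ball, leaves

$$\bar f=-\lambda\Psi(z,a)+\frac12\sum_{l<h}v_l^T(S^l-\nu'I)v_l, \tag{15}$$

where $z_0:=1$ and $z_s=\hat c_s^Tx_{l(s)}$. Finally, set

$$L:=4b\kappa\nu,\qquad\Delta:=b^4\sqrt{\kappa\omega_h},\qquad\varrho_0:=\frac{\lambda}{b^7\sqrt\kappa}.$$

**LEMMA 6.2.** *With high probability, $\|Z^l\|\le\nu/4$ for all $l$, $\|M\|\le L$, and every feasible $p$ with $\varrho(p)\le\varrho_0$ satisfies $\hat c_T^Tx_{h-1}\ge1/2$.*

*Proof.* We have $\|W_{22}^{-1}\|=\|G_2^\dagger\|^2$ and $W_{22}^{-1}W_{21}=G_2^\dagger G_1$. By (F4), (F5), and Markov's inequality, with probability $1-O(h/\sqrt b)$ every block satisfies

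$$\|W\|\le b\kappa\nu,\qquad\|W_{22}^{-1}\|\le b\kappa/\nu,\qquad\|W_{22}^{-1}W_{21}\|\le b\sqrt\kappa. \tag{16}$$

Next apply (F4) to each of the at most $(eK^2)^{2D}$ sets of $2D$ columns of $Y$. With high probability, every principal submatrix of $S^l-\nu'I$ of order $2D$ has norm

$$O(\sqrt{\nu D\log K})\le b\lambda\sqrt\theta. \tag{17}$$

Assume (16), (17), and the conclusions of Lemma 6.1. Then $\|Z^l\|\le2b\lambda\le\nu/4$. Each coordinate belongs to at most two blocks, so $\|M\|\le L$.

Let $\varrho(p)\le\varrho_0$. We first show that the ball is inactive. The origin is feasible and interior to the ball, so $N_\Omega(p)$ is the sum of the normal cones of the polyhedron and the ball. Hence there is $\sigma\ge0$ with

$$\|(W^l_{22}+\sigma I)w_l+W^l_{21}v_l\|\le\varrho_0\qquad\text{for all }l.$$

By (16), $\|w_l\|\le b\sqrt\kappa\|v_l\|+\sqrt\kappa$. Since $\|x_l\|\le b^2$, we obtain $\|p\|=O(b^3\sqrt{\kappa\omega_h})<\Delta$.

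Define $y$ as in Lemma 6.1(iii). We claim that $(y,a,u)$ is stable. Suppose not, and let $(y',a',u')$ violate Definition 4.1 at level $l$. Put $x'_j:=C_jy'^j$ for $j\le l$ and $x'_j:=x_j$ for $j>l$. The caps above level $l$ are unchanged, so $(x',a',u')$ satisfies (4) and (12). Complete this change to a direction $p'-p$ by setting

$$w_j'-w_j:=-(W^j_{22})^{-1}W^j_{21}(v'_j-v_j).$$

The derivative of $f$ in this direction equals the corresponding derivative of (15), whatever the values of the $w_j$.

We estimate the two terms of (15). On level $j$, the vectors $y^j$ and $y'^j$ have norm at most $b$, and the gradient of $\Psi$ with respect to $y^j$ has norm $O(b\omega_j)$. By Lemma 6.1, replacing $y$ by $z$ changes that gradient by $O(b^3\theta\omega_j)$. Replacing $y'-y$ by $z'-z$ changes the direction by $O(b^3\theta)$ on each level $j\le l$, and not at all above. The total error in the gain is thus $O(b^4\theta\omega_l)$.

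By (17), the second term of (15) contributes

$$O\Big(\sum_{j\le l}b^4\omega_{j+1}\cdot b\lambda\sqrt\theta\Big)=O(\lambda b^{-4}\omega_l).$$

Since the gain exceeds $b^{-3}\omega_l$, we conclude that

$$\nabla f(p)^T(p'-p)\le-\tfrac12\lambda b^{-3}\omega_l .$$

On the other hand, (5) and (16) give $\|p'-p\|=O(b^3\sqrt{\kappa\omega_l})$. The direction is feasible because the ball is inactive. Hence $\varrho(p)$ is at least an absolute constant times $\lambda b^{-6}\kappa^{-1/2}$, which exceeds $\varrho_0$. This contradiction proves the claim.

Lemma 4.2 now gives $y_T\ge1/2$, and therefore $z_T\ge1/2$. ∎

### 6.3. The keys are learned in order

Fix an algorithm and its seed. One product with each $X^l$ determines a product with $M$, so the algorithm can be simulated by a procedure of section 5. Suppose that it uses

$$Q:=(T-2)\tau\ \text{ products},\qquad\text{where }\ \tau:=\lfloor\theta\kappa/(24h)\rfloor .$$

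Note that $Q\le n_0/2$. We measure its progress on key $s$ by

$$o_s(t):=\hat c_s^T\Pi_t\hat c_s,\qquad\Pi_t:=\frac\nu2\sum_{l<h}R^l_t .$$

Let $\mathcal G$ be the event that (10), (11), and $\|Z^l\|\le\nu/4$ all hold. It has high probability. On $\mathcal G$, for times up to $Q$,

$$\|\Pi_t\|\le2,\qquad\operatorname{tr}\Pi_t\le T,\qquad o_s(0)\le\theta,\qquad o_s(t+\tau)\le o_s(t)+\theta. \tag{18}$$

The trace bound follows from $\operatorname{tr}\Pi_t\le2hd/\kappa+T\theta$ and $\kappa\ge\theta^{-21}$. Put $r:=\theta^2D=T\theta^{-2}$.

**LEMMA 6.3.** *Fix a key $s\ge2$ and a time $t\le Q$. Let $\mathcal N$ be a set of at most $6^r$ unit vectors determined by the public data and the transcript at time $t$. With probability at least $1-2^{-r}$, the following do not all hold:*

(a) *$\mathcal G$ occurs;*

(b) *$o_{s'}(t)\le2\theta$ for each neighbor $s'\in\{s-1,s+1\}\cap[1,T]$;*

(c) *$\phi^T\hat c_s\ge\sqrt\theta/8$ for some $\phi\in\mathcal N$.*

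*Proof.* Suppose that (a)–(c) hold. Then $\phi^Tc_s\ge\sqrt\theta/10$. Let $\mathcal A(\phi)$ be the set of coordinates at which $\phi$ is at least $\sqrt{\theta/D}/20$, so that $|\mathcal A(\phi)|\le400D/\theta$. Let $\mathcal J$ be the set of groups in which the position of $c_s$ lies in $\mathcal A(\phi)$. The other groups contribute at most $\sqrt\theta/20$ to $\phi^Tc_s$. By the Cauchy–Schwarz inequality, $|\mathcal J|\ge\theta D/400\ge r$.

For a set $\mathcal I$ of $r$ groups, let $\delta_{\mathcal I}$ be the restriction of $c_s$ to these groups. Then $\|\delta_{\mathcal I}\|^2=r/D$. Averaging over all $\mathcal I\subset\mathcal J$ of size $r$ and using (18), we find one with

$$\delta_{\mathcal I}^T\Pi_t\delta_{\mathcal I}\le\frac r{|\mathcal J|}\,\frac{\operatorname{tr}\Pi_t}D+\frac{r^2}{|\mathcal J|^2}\,\|\Pi_t\|\frac{|\mathcal J|}D\le\frac{1200\,\theta r}D. \tag{19}$$

Now fix any set $\mathcal I$ of $r$ groups. Let $\mathcal H_{\mathcal I}$ be the event that, for some $\phi\in\mathcal N$, the positions of $c_s$ in all these groups lie in $\mathcal A(\phi)$. Let $\mathcal E_{\mathcal I}$ be the event that $\mathcal H_{\mathcal I}$, (b), (19), and (10) at time $t$ all hold. It depends only on the codewords and the transcript. We have shown that (a)–(c) imply some $\mathcal E_{\mathcal I}$.

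Let $Z-\Gamma$ be obtained from $Z$ by replacing $\hat c_s$ with $\hat c_s-\delta_{\mathcal I}$. At most two links are affected, so $\|\Gamma^l\|\le4\lambda\le\nu/4$. On $\mathcal E_{\mathcal I}$,

$$\sum_l\operatorname{tr}(\Gamma^lR_t^l\Gamma^l)=O\Big(\frac{\lambda^2}\nu\Big)\Big(\delta_{\mathcal I}^T\Pi_t\delta_{\mathcal I}+\|\delta_{\mathcal I}\|^2\max_{s'}o_{s'}(t)\Big)=O(r).$$

Integrate the inequality of Lemma 5.3 over the codewords and transcripts in $\mathcal E_{\mathcal I}$, and apply the Cauchy–Schwarz inequality. Since $\pi_{Z+\Gamma}$ integrates to one, this gives

$$\Pr(\mathcal E_{\mathcal I})\le e^{O(r)}\,{\Pr}'(\mathcal H_{\mathcal I})^{1/2},$$

where under $\Pr'$ the answers are generated from $Z-\Gamma$.

Neither $Z-\Gamma$ nor the public data depend on the columns of key $s$ in the groups of $\mathcal I$. Under $\Pr'$, these $r$ columns are therefore uniform and independent of $\mathcal N$ and the rows. By the arithmetic-geometric mean inequality,

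$${\Pr}'(\mathcal H_{\mathcal I})\le6^r\Big(\frac{400D}{\theta rK}\Big)^r=(2400\,\theta^5)^r .$$

There are at most $(e\theta^{-2})^r$ sets $\mathcal I$. The total probability is thus at most $(O(\sqrt\theta))^r\le2^{-r}$. ∎

**LEMMA 6.4.** *With high probability, the output after $Q$ products is infeasible or satisfies $\hat c_T^Tx_{h-1}<1/2$.*

*Proof.* The matrix

$$\tilde\Pi_t:=\frac\nu2\sum_l\big((R_t^l)^{-1}+Z^l\big)^{-1}$$

is determined by the transcript. We set it to zero if an inverse does not exist. On $\mathcal G$, we have $\frac12\Pi_t\preceq\tilde\Pi_t\preceq2\Pi_t$.

Let $\mathcal N_t$ be a $\frac12$-net, of size at most $5^r$, of the unit sphere in the span of the $r$ leading eigenvectors of $\tilde\Pi_t$. For $t=Q$, add the normalized output vector $x_{h-1}$ if it is nonzero.

On $\mathcal G$, we have $\|\tilde\Pi_t\|\le4$, and all eigenvalues after the first $r$ are at most $2T/r\le\theta/4$. So if $o_s(t)>\theta$, the projection of $\hat c_s$ onto that span has norm at least $\sqrt\theta/4$. Condition (c) of Lemma 6.3 then holds for $\mathcal N_t$.

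Apply Lemma 6.3 to all keys $s\ge2$ and all times $j\tau\le Q$. The exceptional probability is at most $T^22^{-r}$. Outside this exception and on $\mathcal G$, we claim that

$$o_s(j\tau)\le\theta\qquad\text{for all }s\ge j+2 .$$

For $j=0$ this is part of (18). If it holds for $j$, then (18) gives $o_s((j+1)\tau)\le2\theta$ for $s\ge j+2$. Every key $s\ge j+3$ then satisfies (b) at time $(j+1)\tau$. It must therefore fail (c), which proves the claim for $j+1$.

In the last step, at time $Q$, key $T$ fails (c). For a feasible output this gives $\hat c_T^Tx_{h-1}\le b^2\sqrt\theta/8<1/2$. ∎

### 6.4. Proof of Theorem 1.1(ii)

By Lemmas 6.2 and 6.4, the random instance satisfies $\|M\|\le L$ with high probability, while any algorithm using $Q$ products achieves $\varrho(p)\le\varrho_0$ with probability $o(1)$. For large $h$, each such algorithm thus has success probability below $1/2$ on some admissible instance.

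The instance has at most $b^{h+401}$ linear constraints and at most $\kappa b^{h+401}$ variables. Since $\lambda/\nu=b^{-150}/\sqrt{200}$ and $\omega_h\le b^{h+8}$,

$$\frac{\varrho_0}{L\Delta}\ge\kappa^{-2}b^{-h/2-168},\qquad Q\ge\kappa\,b^{h-21}. \tag{20}$$

Assume first that $m\le\varepsilon^{-2}$ and $n\ge m^{3/4}\varepsilon^{-1/2}$, so that $\bar m=m$. Choose the largest $h$ with $b^{h+2016}\le m$. Then $h\le\sqrt{\log_2m}$ and $b^h\ge m\,2^{-O(h)}$, and $h$ is large if $m_0$ is. Put

$$\kappa:=\lfloor\varepsilon^{-1/2}b^{-h/4-84}\rfloor\ \ge\ b^{420}=\theta^{-21}.$$

By (20), $\varepsilon L\Delta\le\varrho_0$ and

$$Q\ge m^{3/4}\varepsilon^{-1/2}\,2^{-O(h)} .$$

There are at most $m$ constraints and at most $m^{3/4}\varepsilon^{-1/2}\le n$ variables. To reach dimension $n$, add uncoupled variables with Hessian $LI$. They have norm at most $\varrho_0/L$ whenever $\varrho(p)\le\varrho_0$, so Lemma 6.2 is unaffected. This argument does not require $m$ to be an integer.

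In general, put $\varepsilon':=(\bar m^{3/4}/N)^2$. Checking the three possible values of $\bar m$ shows that $\bar m\le N\le\bar m^{3/4}\varepsilon^{-1/2}$. Therefore

$$\varepsilon'\ge\varepsilon,\qquad\bar m\le\varepsilon'^{-2},\qquad\bar m^{3/4}\varepsilon'^{-1/2}=N\le n .$$

The case already proved, applied to $(n,\bar m,\varepsilon')$, gives the assertion. ∎

## 7. Conclusion and future work

Up to logarithmic and $m^{o(1)}$ factors, and for parameters above an absolute constant, an $\varepsilon$-KKT point of the ETR subproblem costs $\min\{n,\ m^{3/4}\varepsilon^{-1/2},\ \varepsilon^{-2}\}$ Hessian-vector products. In high dimension, linear constraints thus multiply the Lanczos rate $\varepsilon^{-1/2}$ by about $m^{3/4}$. Once $m$ reaches $\varepsilon^{-2}$, no method improves on the exponent of projected gradient.

The lower bound is asymptotic, and its constants are very large. It would be of interest to replace the factor $\exp(C\sqrt{\log\bar m})$ by a power of a logarithm. The upper bound does not count the cost of the projected subproblems, which are NP-hard in general when $m$ grows. Whether the same number of products can be attained with polynomial additional work remains open, as does the behavior of Algorithm 1 in floating-point arithmetic.

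## REFERENCES

[1] C. H. Bennett, *Time/space trade-offs for reversible computation*, SIAM J. Comput., 18 (1989), pp. 766–776.

[2] D. Bienstock and A. Michalka, *Polynomial solvability of variants of the trust-region subproblem*, in Proceedings of SODA, 2014, pp. 380–390.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proceedings of COLT, 2020.

[4] Y. Carmon and J. C. Duchi, *First-order methods for nonconvex quadratic minimization*, SIAM Rev., 62 (2020), pp. 395–436.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points* I, Math. Program., 184 (2020), pp. 71–120.

[6] A. R. Conn, N. I. M. Gould, and P. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

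[8] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed., Johns Hopkins University Press, Baltimore, 2013. (General reference for the block Lanczos process and the Woodbury formula.)

[9] N. I. M. Gould, S. Lucidi, M. Roma, and P. L. Toint, *Solving the trust-region subproblem using the Lanczos method*, SIAM J. Optim., 9 (1999), pp. 504–525.

[10] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011), pp. 217–288.

[11] E. Hazan and T. Koren, *A linear-time algorithm for trust region problems*, Math. Program., 158 (2016), pp. 363–381.

[12] P. Hubáček and E. Yogev, *Hardness of continuous local search: Query complexity and cryptographic lower bounds*, in Proceedings of SODA, 2017.

[13] A. Joseph and A. R. Barron, *Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity*, IEEE Trans. Inform. Theory, 58 (2012), pp. 2541–2557.

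[14] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 1094–1122.

[15] M. L. Parks, E. de Sturler, G. Mackey, D. D. Johnson, and S. Maiti, *Recycling Krylov subspaces for sequences of linear systems*, SIAM J. Sci. Comput., 28 (2006), pp. 1651–1674.

[16] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed., SIAM, Philadelphia, 2003.

[17] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proceedings of STOC, 2018.

[18] L. Song and W. H. Yang, *A block Lanczos method for the extended trust-region subproblem*, SIAM J. Optim., 29 (2019), pp. 571–594.

[19] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.

[20] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, in Compressed Sensing, Cambridge University Press, 2012, pp. 210–268.

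[21] Y. Xie and S. J. Wright, *Complexity of a projected Newton-CG method for optimization with bounds*, arXiv:2103.15989.

[22] *The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness*, arXiv:2612.32206, 2026.
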